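# A hybrid of SR1 and preconvex Broyden updates with asymptotically optimal R-order on uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updates outside the convex class of the Broyden family have often been reported to outperform the BFGS update. We give an explicit choice of the Broyden parameter and of a scaling factor whose order of convergence is provably higher. The method stores a full positive definite matrix and uses any Wolfe line search that tries the unit step first and has Armijo constant below 1/2. On uniformly convex functions of $n$ variables with Lipschitz continuous Hessian, it converges Q-superlinearly from every starting point and positive definite initial matrix, eventually with one evaluation per iteration. Its R-order is at least a number $\tau_n>1$, and $\ln\tau_n\ge(\ln n-\ln\ln n-2)/n$ for $n\ge3$. Nothing is assumed about the generated steps or matrices. The order is asymptotically optimal as $n\to\infty$: no deterministic first-order method can guarantee an R-order per evaluation whose logarithm exceeds $(\ln n-\ln\ln n+1)/(n-2)$. In contrast, every unscaled Broyden method with uniformly bounded parameters, including BFGS, has R-order one on some quadratic problem when $n\ge2$.

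## §1. Introduction

We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$, $\alpha_k>0$, and $H_k$ is symmetric positive definite. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Broyden family consists of the updates

$$\bar H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}+\theta_kw_kw_k^T, \tag{1.2}$$

$$w_k=\sqrt{y_k^TH_ky_k}\left(\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{y_k^TH_ky_k}\right).$$

An unscaled method takes $H_{k+1}=\bar H_{k+1}$. The values $\theta_k=0$ and $\theta_k=1$ give the DFP and BFGS formulas, and $\theta_k=s_k^Ty_k/(s_k^Ty_k-y_k^TH_ky_k)$ gives the symmetric rank-one (SR1) formula. The ranges $0\le\theta_k\le1$ and $\theta_k>1$ are called the convex class and the preconvex class.

Powell [17] proved global and superlinear convergence of BFGS with Wolfe line searches on uniformly convex functions. Byrd, Nocedal and Yuan [6] extended this to the convex class away from DFP, and explicit superlinear rates were obtained in [13, 20]. Zhang and Tewarson [23] looked for better updates in the preconvex class. Byrd, Liu and Nocedal [4] studied when such updates remain superlinearly convergent. For memoryless methods, Nakayama [15] combined spectral scaling with a preconvex parameter determined by the line search error. He observed gains over the BFGS choice and asked for better parameters. We study the underlying question for the full-matrix method: how much can be gained over BFGS by choosing these parameters?

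Orders of convergence greater than one are known in several other settings.

- With exact line searches, see Burmeister [3] and Schuller [21].
- For SR1, Khalfan, Byrd and Schnabel [14] proved $(n+1)$-step superlinear and $2n$-step quadratic convergence. This is the closest earlier result. It assumes that the iterates converge, that the matrices stay bounded and positive definite, and that the SR1 denominators are not too small. The analysis of Conn, Gould and Toint [8] assumes uniformly linearly independent steps.
- Gay [11] proved local $2n$-step quadratic convergence of Broyden's nonsymmetric method.
- Multipoint secant and finite-difference methods locally attain orders $1+(1+o(1))(\ln n)/n$ per evaluation, using suitably positioned points [2, 12].
- Doubly exponential convergence of BFGS with specially chosen curvature pairs is studied in [24].

Our method uses only the current pair $(s_k,y_k)$. It takes the SR1 update when that update is close to the BFGS update, and a particular preconvex update otherwise. It then shrinks the matrix slightly. For uniformly convex functions with Lipschitz continuous Hessian and the line search of Section 2.1, we prove that its R-order is at least

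$$\tau_n=\max_{j\in\{2,3,\dots\}}j^{1/(n+2j-2)}. \tag{1.3}$$

Without the scaling, the R-order is at least $\sqrt{\tau_n}$.

Switching between SR1 and rank-two updates goes back at least to Davidon [9]; see also [1]. Our scaling is modelled on the correction step of [19, 22], which uses known problem constants to maintain a one-sided Hessian approximation. We need neither these constants nor a one-sided initial approximation. The main point of our proof is that, with few exceptions, a preconvex update makes the next iteration remove a positive eigenvalue of the error matrix. The scaling eventually prevents new positive eigenvalues from appearing. Consequently, SR1 is rejected only on a set of iterations of density zero.

Section 2 collects assumptions and known results. Section 3 presents the method and its analysis. Section 4 gives the limits on the order for bounded parameters and for arbitrary deterministic first-order methods.

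## §2. Preliminaries and previous research

### 2.1. Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $B_k=H_k^{-1}$.

**Assumption 1.**

(i) The function $f$ is twice continuously differentiable, the level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is convex, and $mI\preceq\nabla^2f(x)\preceq LI$ on $\mathcal L$ for some $L\ge m>0$.

(ii) The Hessian $\nabla^2f$ is Lipschitz continuous on $\mathcal L$.

Under this assumption, $f$ has a unique minimizer $x^*$. We put $e_k=\|x_k-x^*\|$. The *R-order* of a sequence converging to $x^*$ is

$$\liminf_{k\to\infty}\big(\ln(1/e_k)\big)^{1/k}.$$

The method stops if $g_k=0$, and in the analysis we suppose that this never happens.

The step size satisfies the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2.1}$$

where $0<\delta<1/2$ and $\delta<\sigma<1$. The step $\alpha_k=1$ is tried first and is accepted if it satisfies (2.1). These conditions imply $s_k^Ty_k>0$. Define

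$$\rho_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad a_k=\frac{y_k^TH_ky_k}{s_k^Ty_k},\quad b_k=\frac{s_k^TB_ks_k}{s_k^Ty_k}=\frac{\alpha_k}{1-\rho_k},\quad \mu_k=a_kb_k. \tag{2.2}$$

Then $\rho_k\le\sigma$, and $\mu_k\ge1$ by the Cauchy–Schwarz inequality.

### 2.2. Results for the BFGS method

Following Byrd and Nocedal [5], let $\psi(B)=\operatorname{tr}B-\ln\det B$ for $B\succ0$. We have $\psi(B)\ge n$ and $\operatorname{tr}B\le2\psi(B)$. A bound on $\psi(B)$ bounds both $B$ and $B^{-1}$. The inverse of (1.2) with $\theta_k=1$ is

$$B^{\rm BFGS}_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},$$

and it satisfies [5]

$$\psi(B^{\rm BFGS}_{k+1})=\psi(B_k)+\frac{\|y_k\|^2}{s_k^Ty_k}-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\ln b_k. \tag{2.3}$$

The next result is due to Dennis and Moré [10, Theorem 6.4].

**Lemma 2.1.** *Suppose that Assumption 1 holds, $x_k\to x^*$, and $\|g_k+\nabla^2f(x_k)d_k\|=o(\|d_k\|)$. Then the unit step satisfies (2.1) for all large $k$.*

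### 2.3. Parameters determined by the line search error

In our notation, Nakayama's choice [15, (3.18)] is $\theta_k=1+\min\{|\rho_k|,0.2\}$. It approaches the BFGS value as the line search error $\rho_k$ tends to zero. The SR1 parameter is also related to this error. For a unit step, (2.2) gives

$$\theta_k^{\rm SR1}=\frac1{1-a_k}=\frac1{\rho_k-(\mu_k-1)(1-\rho_k)}.$$

This is close to $1/\rho_k$ when $\mu_k-1$ is small compared with $|\rho_k|$. Proposition 4.1 will show that an unscaled method needs unbounded parameters to guarantee an order greater than one.

## §3. A hybrid of SR1 and preconvex updates

### 3.1. Proposed method

Fix any $\bar\eta>0$ and put

$$\eta_k=\min\{1/2,\ \bar\eta(k+1)^{-5/4}\}.$$

Let $\mathcal S$ be the set of indices $k$ that pass the test

$$\mu_k-1\le\eta_kb_k|1-a_k|, \tag{3.1}$$

and let $\mathcal F$ be the set of those that fail it. In (1.2), we choose

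$$\theta_k=\begin{cases}\dfrac1{1-a_k},&k\in\mathcal S,\\[2ex] 1+\dfrac{\eta_k^2\mu_k}{\mu_k-1},&k\in\mathcal F.\end{cases} \tag{3.2}$$

If $k\in\mathcal S$ and $a_k=1$, then $H_ky_k=s_k$ and $w_k=0$, and we set $\theta_k=1$. The new matrix is

$$H_{k+1}=\frac{\bar H_{k+1}}{1+\zeta_k},\qquad \zeta_k=\min\left\{\eta_k,\ \frac{\sqrt{s_k^Ty_k}}{\eta_k}\right\}. \tag{3.3}$$

It satisfies the spectral-scaling secant condition [7] in the form $H_{k+1}y_k=s_k/(1+\zeta_k)$.

We call this the *scaled method*. The *unscaled method* uses (3.2) with $\zeta_k=0$. Statements in this section apply to both unless we say otherwise. The initial data $x_0$ and $H_0\succ0$ are arbitrary. Both methods are invariant under linear changes of variables and use $O(n^2)$ operations per update.

**Proposition 3.1.** *Put $\chi_k=(\theta_k-1)(\mu_k-1)/\mu_k$. Then $|\chi_k|\le\eta_k$ and $H_{k+1}\succ0$. Moreover, for every nonsingular $T$,*

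$$\psi(TB_{k+1}T^T)\le(1+9\eta_k)\,\psi(TB^{\rm BFGS}_{k+1}T^T). \tag{3.4}$$

*Proof.* For $k\in\mathcal F$, we have $\chi_k=\eta_k^2$. For $k\in\mathcal S$, either $\chi_k=0$ or $|\chi_k|=(\mu_k-1)/(b_k|1-a_k|)\le\eta_k$.

Direct calculation gives

$$w_k^Ty_k=0,\qquad w_k^TB_kw_k=\mu_k-1,\qquad\frac{(w_k^TB_ks_k)^2}{s_k^TB_ks_k}=\frac{(\mu_k-1)^2}{\mu_k}. \tag{3.5}$$

Hence $w_k^TB_{k+1}^{\rm BFGS}w_k=(\mu_k-1)/\mu_k$, so the eigenvalues of $\bar H_{k+1}B_{k+1}^{\rm BFGS}$ are $1+\chi_k,1,\dots,1$. Since $0\le\zeta_k\le\eta_k\le1/2$, we obtain

$$0\prec B_{k+1}\preceq(1+4\eta_k)B_{k+1}^{\rm BFGS},\qquad\ln\det B_{k+1}\ge\ln\det B_{k+1}^{\rm BFGS}-\eta_k.$$

Both relations are preserved by congruence. Together with $\operatorname{tr}B\le2\psi(B)$ and $\psi(B)\ge1$, they give (3.4). □

### 3.2. Global and superlinear convergence

Below, $C$ denotes a positive constant that may change from line to line. It may depend on $n$, $f$ and the run of the method, but not on $k$ or on the quantities $N$ and $\lambda$ introduced later.

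Whenever Assumption 1 is in force, we change variables so that $\nabla^2f(x^*)=I$. Let $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=G_ks_k$. Since the function values decrease, $e_{k+1}\le Ce_k$ and $\|G_k-I\|\le Ce_k$. Define

$$E_k=G_k^{1/2}H_kG_k^{1/2}-I,\qquad u_k=\frac{G_k^{1/2}d_k}{\|G_k^{1/2}d_k\|},\qquad r_k=\|E_ku_k\|.$$

Because $\sum\eta_k<\infty$, the classical arguments of [4, 5] can be applied.

**Theorem 3.2.**

(i) *If $f$ is convex and bounded below, and its gradient is $L$-Lipschitz on $\mathbb R^n$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

(ii) *Under Assumption 1, the sequences $\{H_k\}$ and $\{B_k\}$ are bounded, and $\sum r_k^2<\infty$. For all large $k$,*

$$\alpha_k=1,\qquad e_{k+1}\le Cr_ke_k. \tag{3.6}$$

*In particular, $x_k\to x^*$ Q-superlinearly.*

*Proof.* Put $q_k=\|B_ks_k\|^2/(s_k^TB_ks_k)=\|g_k\|^2/(-g_k^Td_k)$ and $\xi_k=b_k/q_k$. By (2.1) and (2.2),

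$$f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)\xi_k\|g_k\|^2. \tag{3.7}$$

In both cases $\|y_k\|^2\le Ls_k^Ty_k$. Using (2.3), (3.4) and $\ln q_k\le q_k$, we get

$$\psi(B_{k+1})\le(1+9\eta_k)\big(\psi(B_k)+L+\ln\xi_k\big).$$

The products $\pi_k=\prod_{j<k}(1+9\eta_j)$ are bounded, and summation gives

$$0\le\psi(B_0)+\sum_{k<N}\frac{L+\ln\xi_k}{\pi_k}. \tag{3.8}$$

If $\|g_k\|$ were bounded away from zero, (3.7) would give $\xi_k\to0$, contradicting (3.8). This proves (i).

Under Assumption 1, we have $m\xi_k\le1$. Thus (3.8) yields $\sum_{k<N}\ln(1/(m\xi_k))\le CN$, with nonnegative terms. At least half of the indices $k<N$ therefore satisfy $\xi_k\ge1/C$. By (3.7) and $\|g_k\|^2\ge2m(f(x_k)-f(x^*))$, the errors $e_k$ converge R-linearly to zero.

Now apply (2.3) and (3.4) in the coordinates in which $G_k=I$. With $\hat B_k=(I+E_k)^{-1}$ and $\|G_{k+1}-G_k\|\le Ce_k$, we obtain

$$\psi(\hat B_{k+1})\le(1+Ce_k)(1+9\eta_k)\big(\psi(\hat B_k)-\Lambda_k\big),$$

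where

$$\Lambda_k=b_k-1-\ln b_k+\frac{\|\hat B_ku_k-b_ku_k\|^2}{b_k}\ge0,\qquad b_k=u_k^T\hat B_ku_k.$$

Since $\sum(e_k+\eta_k)<\infty$, the values $\psi(\hat B_k)$ are bounded and $\sum\Lambda_k<\infty$. Hence $H_k$ and $B_k$ are bounded, and

$$r_k^2\le C\|\hat B_ku_k-u_k\|^2\le C\Lambda_k.$$

Lemma 2.1 now gives $\alpha_k=1$ for large $k$. For these $k$,

$$G_k^{-1/2}g_k=-\|G_k^{1/2}d_k\|\hat B_ku_k,\qquad G_k^{-1/2}g_{k+1}=\|G_k^{1/2}d_k\|(u_k-\hat B_ku_k), \tag{3.9}$$

which proves (3.6). □

### 3.3. Determinant estimates

Assumption 1 holds for the rest of Section 3. Put $\hat e_k=e_k/\eta_k$. We consider only indices so large that (3.6) holds, $0<r_k\le1$, and $\hat e_{k+1}\le\hat e_k\le1$. Define

$$E_k^+=G_k^{1/2}\bar H_{k+1}G_k^{1/2}-I,\qquad u_k^+=\frac{G_k^{1/2}d_{k+1}}{\|G_k^{1/2}d_{k+1}\|}.$$

By (3.3) and the boundedness of the matrices,

$$E_{k+1}=E_k^+-\zeta_kH_{k+1}+O(e_k),\qquad u_{k+1}=u_k^++O(e_k),\qquad\zeta_k\le C\hat e_k. \tag{3.10}$$

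When discussing a single iteration, we omit the index $k$ and write

$$P=I-uu^T,\quad\varepsilon=u^TEu=a-1,\quad v=PEu,\quad\nu=\|v\|,\quad\kappa=(\theta-1)/a.$$

Thus $r^2=\varepsilon^2+\nu^2$.

**Lemma 3.3.** *We have*

$$E^+=PEP+\kappa vv^T,\qquad|\kappa|\le C/r^2. \tag{3.11}$$

(i) *If $k\in\mathcal S$, then $\varepsilon\ne0$, $\kappa=-1/\varepsilon$, $E^+=E-Euu^TE/\varepsilon$, and $u^+=\pm Eu/r$.*

(ii) *If $k\in\mathcal F$, then $\nu>0$ and*

$$|\varepsilon|\le C\nu^2/\eta,\qquad\kappa|\varepsilon|<\eta,\qquad\eta^2/C\le\kappa\nu^2\le C\eta^2. \tag{3.12}$$

*Moreover, $u^+=\cos\varphi\,u-\sin\varphi\,v/\nu$ for an angle $\varphi\in(0,\pi)$ satisfying*

$$|\cos\varphi|\le\frac{C\nu}{\eta},\qquad\sin^2\varphi\ge\frac{\eta}{C(\eta+r)}. \tag{3.13}$$

*Proof.* In the coordinates in which $G_k=I$, the vectors $s$ and $y$ coincide and are parallel to $u$. The BFGS update of $I+E$ is $I+PEP$, and $w=-v/\sqrt a$. This gives the formula for $E^+$. By (3.5), $\mu-1=v^T\hat Bv/a$, so

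$$\nu^2/C\le\mu-1\le C\nu^2. \tag{3.14}$$

Let $p=\hat Bu-bu$, which is orthogonal to $u$. From $(I+E)p=u-b(I+E)u$, we get $P(I+E)p=-bv$ and $v^Tp=1-\mu$. Since $\kappa(\mu-1)=b\chi$, it follows that $(I+E^+)p=-b(1+\chi)v$. By (3.9),

$$u^+\text{ is a positive multiple of }\rho u-(1+\chi)v,\qquad\rho=1-\frac1b=\frac{\mu-1-\varepsilon}{\mu}. \tag{3.15}$$

Suppose that $k\in\mathcal S$. Then (3.1) and (3.14) imply $r^2\le C|\varepsilon|$. Hence $\varepsilon\ne0$, and $\kappa=-1/\varepsilon$ satisfies $|\kappa|\le C/r^2$. Also $1+\chi=-\rho/\varepsilon$. The rest of (i) follows from $Eu=\varepsilon u+v$.

Suppose that $k\in\mathcal F$. Then $\mu-1>\eta b|\varepsilon|$ and $\kappa=b\eta^2/(\mu-1)$. With (3.14), these relations give (3.12) and hence $\kappa r^2\le C$. By (3.15), we have $|\rho|\le C\nu^2/\eta$ and $|\rho|\le Cr$. Therefore $|\cos\varphi|\le|\rho|/\nu\le C\nu/\eta$ and $\sin\varphi\ge\nu/(Cr)$. Finally,

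$$r^2\le r|\varepsilon|+\nu^2\le C(1+r/\eta)\nu^2,$$

which gives the second bound in (3.13). □

For $0<\lambda\le1$, put $Z_k=E_k-\mathrm i\lambda I$, where $\mathrm i^2=-1$. We use the two potentials

$$D_k=|\det Z_k|,\qquad W_k=\|\operatorname{adj}(Z_k)u_k\|=D_k\|Z_k^{-1}u_k\|.$$

The quantities $Z_k^+$, $D_k^+$ and $W_k^+$ are defined in the same way from $E_k^+$ and $u_k^+$. All singular values of $Z_k$ and $Z_k^+$ lie in $[\lambda,C]$. Hence

$$\lambda^n\le D_k\le C,\qquad\lambda^{n-1}\le W_k\le C. \tag{3.16}$$

**Lemma 3.4.** *For every $0<\lambda\le1$, the following estimates hold.*

(i) *$D_{k+1}\le(1+C\hat e_k/\lambda)^nD_k^+$ and $W_{k+1}\le(1+C\hat e_k/\lambda)^{n+2}W_k^+$.*

(ii) *$D^+\le(|1+\kappa\varepsilon|+2\lambda|\kappa|)D$.*

(iii) *If $k\in\mathcal S$, then $W^+\le\min\{W,\ D/r\}$.*

(iv) *If $k\in\mathcal F$, put $\omega=\lambda\|(PEP-\mathrm i\lambda I)^{-1}v\|/\nu\le1$. Then $D^+\le(\lambda+\kappa\nu^2)W$ and*

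$$\frac{W^+}{W}\le\left(\cos^2\varphi+\sin^2\varphi\,\min\left\{\omega^2,\frac{\lambda^2}{\nu^2}\right\}\right)^{1/2}+C\eta. \tag{3.17}$$

*Proof.* (i) By (3.10), $Z_{k+1}=Z_k^++X$ with $\|X\|\le C\hat e_k$. The first estimate follows from $Z_{k+1}=Z_k^+(I+(Z_k^+)^{-1}X)$. For the second, use in addition

$$Z_{k+1}^{-1}=(I-Z_{k+1}^{-1}X)(Z_k^+)^{-1},$$

together with $\|(Z_k^+)^{-1}(u_{k+1}-u_k^+)\|\le Ce_k/\lambda$ and $\|(Z_k^+)^{-1}u_k^+\|\ge1/C$.

(ii) Write $z=\mathrm i\lambda$, and let $M$ be the restriction of $PEP-zI$ to $u^\perp$. With respect to $\operatorname{span}\{u\}\oplus u^\perp$,

$$Z=\begin{pmatrix}\varepsilon-z&v^T\\v&M\end{pmatrix},\qquad Z^+=\begin{pmatrix}-z&0\\0&M+\kappa vv^T\end{pmatrix}.$$

Put $h=M^{-1}v$ and $\Delta=\varepsilon-z-v^Th$. Then

$$\det Z=\Delta\det M,\qquad Z^{-1}u=\frac{u-h}{\Delta},\qquad\det Z^+=-z(1+\kappa v^Th)\det M. \tag{3.18}$$

Since $\|Z^{-1}\|\le1/\lambda$ and $\|u-h\|\ge1$, we have $|\Delta|\ge\lambda$. Now (ii) follows from $1+\kappa v^Th=1+\kappa\varepsilon-\kappa z-\kappa\Delta$.

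(iii) By Lemma 3.3(i), $Z^+-Z$ is a multiple of $u^+(u^+)^T$. Thus $\operatorname{adj}(Z^+)u^+=\operatorname{adj}(Z)u^+$, and

$$W^+=D\|Z^{-1}Eu\|/r\le D/r.$$

Let $t_j$ be the eigenvalues of $E$, and let $p_j$ be the squared components of $u$ in an orthonormal eigenbasis. Then

$$\left(\frac{W^+}{W}\right)^2=\frac{\sum_jp_jt_j^2/(t_j^2+\lambda^2)}{\big(\sum_jp_jt_j^2\big)\big(\sum_jp_j/(t_j^2+\lambda^2)\big)}\le1$$

by Chebyshev's inequality for oppositely ordered sequences.

(iv) By (3.18), $W=|\det M|(1+\|h\|^2)^{1/2}$. The bound on $D^+$ follows from $|v^Th|\le\nu^2/\lambda$. Furthermore,

$$\operatorname{adj}(Z^+)u=(1+\kappa v^Th)(\det M)u,\qquad\operatorname{adj}(Z^+)v=-z(\det M)h.$$

The triangle inequality therefore gives

$$\frac{W^+}{W}\le\left(\frac{\cos^2\varphi+\sin^2\varphi\,\lambda^2\|h\|^2/\nu^2}{1+\|h\|^2}\right)^{1/2}+|\cos\varphi|\kappa\nu.$$

The last term is at most $C\eta$ by (3.12) and (3.13). Since $\omega=\lambda\|h\|/\nu$, we obtain (3.17). □

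### 3.4. Frequency of the SR1 updates

Let $\mathcal S_+=\{k\in\mathcal S\mid\varepsilon_k>0\}$. The next lemma describes the effect of the preconvex update.

**Lemma 3.5.** *The number of indices $k<N$ with $k\in\mathcal F$ and $k+1\notin\mathcal S_+$ is $o(N)$.*

*Proof.* Take $N$ large, fix $\lambda=\eta_N^3$, and consider the indices $\sqrt N\le k\le N$. All $o(1)$ terms below are uniform on this range. Since $e_k$ decays geometrically, we have $\lambda\le\eta_k^3$ and $\hat e_k\le\lambda\eta_k$.

By Lemma 3.4(i), (iii) and (iv), for a sufficiently large constant $C_1$,

$$\Gamma_k:=\ln W_k-\ln W_{k+1}+C_1\eta_k\ge0.$$

Telescoping and (3.16) give

$$\sum_{\sqrt N\le k\le N}\Gamma_k\le C\ln N. \tag{3.19}$$

We say that $k\in\mathcal F$ has type I if $\nu_k\ge2\lambda$, and type II otherwise.

*Indices of type I.* For these indices, (3.17) gives $\Gamma_k\ge\frac38\sin^2\varphi_k$. By (3.13),

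$$1\le C\Gamma_k(\eta_k+r_k)/\eta_N.$$

Raise this inequality to the power $2/3$, sum, and apply Hölder's inequality. By (3.19) and Theorem 3.2, the number of indices of type I is at most

$$C\eta_N^{-2/3}\Big(\sum\Gamma_k\Big)^{2/3}\Big(\sum(\eta_k+r_k)^2\Big)^{1/3}\le CN^{5/6}(\ln N)^{2/3}. \tag{3.20}$$

*Indices of type II.* For these indices, (3.12) and (3.13) give

$$r_k\le C\lambda,\qquad|\cos\varphi_k|\le C\eta_k^2. \tag{3.21}$$

Suppose that $k<N$ has type II and that $k+1$ is neither of type I nor in $\mathcal S_+$. We claim that

$$\Gamma_k+\Gamma_{k+1}\ge1/100. \tag{3.22}$$

Quantities without an index refer to iteration $k$. If $\omega\le0.99$, then (3.17) gives $W^+/W\le0.99+C\eta$, and the claim follows.

Assume that $\omega>0.99$. Put $A=PEP$, $\hat v=v/\nu$ and $\beta=\kappa\nu^2$. By (3.12), $\lambda=o(\beta)$. Equations (3.10) and (3.11) yield

$$\varepsilon_{k+1}=\sin^2\varphi\,(\hat v^TA\hat v+\beta)+O(\lambda),\qquad r_{k+1}=\sin\varphi\,\|A\hat v+\beta\hat v\|+O(\lambda). \tag{3.23}$$

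Here $\sin\varphi=1-o(1)$. The index $k+1$ either has type II or belongs to $\mathcal S\setminus\mathcal S_+$. In both cases $\varepsilon_{k+1}\le C\lambda$, so

$$\hat v^TA\hat v\le-(1-o(1))\beta.$$

Let $t_j$ be the eigenvalues of $A$ and $p_j$ the corresponding squared components of $\hat v$. Then $1-\omega^2=\sum_jp_jt_j^2/(t_j^2+\lambda^2)$. The Cauchy–Schwarz inequality gives

$$|\hat v^TA\hat v|\le(\|A\hat v\|^2+\lambda^2)^{1/2}(1-\omega^2)^{1/2}\le(\|A\hat v\|+\lambda)/7.$$

Thus $\|A\hat v\|\ge(7-o(1))\beta$, and (3.23) gives $r_{k+1}\ge5\beta$. By (3.21), the index $k+1$ cannot have type II, so it belongs to $\mathcal S$. Lemma 3.4(i), (iii) and (iv) now show that

$$W_{k+2}\le(1+o(1))\frac{D_k^+}{r_{k+1}}\le(1+o(1))\frac{\lambda+\beta}{5\beta}W_k\le\frac12W_k.$$

This proves (3.22).

By (3.19), at most $C\ln N$ indices satisfy (3.22). Adding twice the bound (3.20) and the $O(\sqrt N)$ omitted indices completes the proof. □

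The scaling enters through the following inertia argument.

**Lemma 3.6.** *For the scaled method, $\mathcal S_+$ is finite. Consequently, $\mathcal F$ has density zero, and $\theta_k>1$ for all large $k$.*

*Proof.* Let $n_+(E)$ denote the number of positive eigenvalues of $E$.

If $k\in\mathcal S$, then $E$ is congruent to the direct sum of $\varepsilon$ and the restriction of $E^+$ to $u^\perp$. Hence $n_+(E^+)=n_+(E)-1$ if $\varepsilon>0$, and $n_+(E^+)=n_+(E)$ if $\varepsilon<0$.

If $k\in\mathcal F$, then $1+\kappa\varepsilon>0$ by (3.12). The equation $2t+\varepsilon t^2=\kappa$ therefore has a real solution. With $T=P+tuv^T$, formula (3.11) becomes $E^+=T^TET$. Thus $n_+(E^+)\le n_+(E)$.

Superlinear convergence gives $\sqrt{s_k^Ty_k}\ge e_k/C$ and $\eta_k/e_k\to\infty$. Since also $\eta_k\to0$, we have $\zeta_k/e_k\to\infty$. As $H_{k+1}\succeq I/C$, (3.10) implies $E_{k+1}\preceq E_k^+$ for all large $k$.

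The integer $n_+(E_k)$ is therefore eventually nonincreasing, and it drops at each subsequent index of $\mathcal S_+$. Hence $\mathcal S_+$ is finite. Lemma 3.5 then shows that $\mathcal F$ has density zero. Finally, every large $k\in\mathcal S$ has $0<a_k<1$, so both choices in (3.2) exceed one. □

### 3.5. Order of convergence

We can now prove the main result.

**Theorem 3.7.** *Suppose that Assumption 1 holds and the line search is as in Section 2.1. Let $x_0$ and $H_0\succ0$ be arbitrary, and let $\tau_n$ be given by (1.3).*

(i) *The scaled method either stops at $x^*$ or converges Q-superlinearly to $x^*$ with R-order at least $\tau_n$.*

(ii) *The unscaled method either stops at $x^*$ or converges Q-superlinearly to $x^*$ with R-order at least $\sqrt{\tau_n}$. On a strictly convex quadratic, it stops after finitely many iterations.*

*Proof.* Suppose that the method does not stop. Q-superlinear convergence was proved in Theorem 3.2.

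Fix an integer $t\ge1$; the constants may now depend on $t$. Suppose that $S$ of the indices $k,\dots,k+t-1$ belong to $\mathcal S$, and take $\lambda=\hat e_k$. For $l\ge k$ we have $\hat e_l\le\lambda$. Lemmas 3.3 and 3.4(i), (ii) give

$$D_{l+1}\le\frac{C\lambda}{r_l^2}D_l\quad(l\in\mathcal S),\qquad D_{l+1}\le\frac{C}{r_l^2}D_l\quad(l\in\mathcal F).$$

Multiplying these inequalities and using (3.16), we get

$$\prod_{l=k}^{k+t-1}r_l^2\le C\lambda^{S-n}. \tag{3.24}$$

By (3.6) and $\eta_k/\eta_{k+t}\le C$, it follows that

$$\hat e_{k+t}\le C\hat e_k^{\,1+(S-n)/2}. \tag{3.25}$$

Fix an integer $j\ge2$. Take $t=n+2j-2$ for the scaled method and $t=2(n+2j-2)$ for the unscaled method. Divide the indices into consecutive blocks of length $t$, and call a block regular if $S\ge n+2j-2$.

All but $o(N)$ of the first $N$ blocks are regular. For the scaled method, this follows from Lemma 3.6. For the unscaled method, an irregular block contains two consecutive indices of $\mathcal F$, so Lemma 3.5 applies.

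By (3.25), there is $C_2\ge1$ such that $C_2\hat e_{k+t}\le(C_2\hat e_k)^j$ on every sufficiently late regular block. The quantity $U_k=\ln(1/(C_2\hat e_k))$ is eventually positive and nondecreasing. It grows by a factor of at least $j$ on each such block. Since $e_k\le\hat e_k$,

$$\liminf_{k\to\infty}\big(\ln(1/e_k)\big)^{1/k}\ge\liminf_{k\to\infty}U_k^{1/k}\ge j^{1/t}.$$

Maximizing over $j$ gives both order estimates.

Finally, let $f$ be quadratic and consider the unscaled method. Then $E_{l+1}=E_l^+$, so (3.24) holds for every $\lambda\in(0,1]$. Choose a late block with $S>n$ and let $\lambda\to0$. Some $r_l$ must vanish, and (3.6) gives $x_{l+1}=x^*$. This contradicts our supposition that the method does not stop. □

For $n\ge3$, the choice $j=\lceil n/\ln n\rceil$ in (1.3) gives

$$\ln\tau_n\ge\frac{\ln n-\ln\ln n}{n(1+2/\ln n)}\ge\frac{\ln n-\ln\ln n-2}{n}. \tag{3.26}$$

By (3.6), all but finitely many iterations use a single evaluation of $(f,\nabla f)$. The orders in Theorem 3.7 therefore also hold per evaluation.

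## §4. Limits on the order of convergence

### 4.1. Bounded parameters

The following proposition covers the whole convex class, as well as the parameter of [15] when it is used in the full-matrix update. Its proof uses a two-dimensional recurrence of the kind studied by Powell [18].

**Proposition 4.1.** *Let $n\ge2$, $\Theta\ge1$ and $f(x)=\|x\|^2/2$. There are $x_0$ and $H_0\succ0$ such that every unscaled Broyden method with $|\theta_k-1|\le\Theta$ and the line search of Section 2.1 takes unit steps and converges with $e_k\ge\exp(-C(k+1)^2)$. In particular, its R-order is one.*

*Proof.* Let $t_0=\min\{1/(9\Theta),\,1-2\delta\}$. Choose unit vectors $p_0,u_0$ with $(p_0^Tu_0)^2=1/2$, and put $H_0=I+t_0p_0p_0^T$ and $x_0=-H_0^{-1}u_0$.

Suppose that $H_k=I+t_kp_kp_k^T$, where $\|p_k\|=1$ and $0<t_k\le t_0$, and that $c_k=(p_k^Tu_k)^2\in[1/3,2/3]$. The unit step has $-t_k\le\rho_k\le0$ and changes $f$ by $\frac12(1+\rho_k)g_k^Td_k$. It is therefore accepted, and

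$$x_{k+1}=-t_k(p_k^Tx_k)p_k,\qquad t_ke_k\ge e_{k+1}\ge\frac{t_k\sqrt{c_k}}{1+t_k}e_k\ge\frac{t_k}2e_k.$$

The identity $E^+=PEP+\kappa vv^T$ holds for every Broyden parameter. It shows that $H_{k+1}$ has the same form as $H_k$, with $p_{k+1}$ parallel to $P_kp_k$. Since $u_{k+1}$ is parallel to $H_{k+1}p_k$, we obtain

$$t_{k+1}=t_k(1-c_k)(1+\kappa_kt_kc_k),\qquad\frac{c_{k+1}}{1-c_{k+1}}=(1+t_{k+1})^2\,\frac{1-c_k}{c_k},$$

where $|\kappa_k|\le\Theta$. Thus $t_k/4\le t_{k+1}\le3t_k/4$. Inductively,

$$\left|\ln\frac{c_{k+1}}{1-c_{k+1}}\right|\le2\sum_{l=1}^{k+1}t_l\le6t_0<\ln2,$$

so $c_{k+1}\in[1/3,2/3]$. Consequently, $e_k\to0$ and $e_k\ge(t_0/2)^k4^{-k(k-1)/2}e_0$. □

On this problem, BFGS needs at least a constant multiple of $\sqrt{\ln(1/\epsilon)}$ iterations to reach accuracy $\epsilon$. The proposed method needs $O(\ln\ln(1/\epsilon))$ iterations on each fixed problem satisfying Assumption 1.

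### 4.2. Arbitrary deterministic first-order methods

By a deterministic first-order method, we mean a rule that chooses each evaluation point $x_k$ from the values and gradients at $x_0,\dots,x_{k-1}$. Every evaluation is counted, and memory and arithmetic are unrestricted. We use the resisting oracle technique of Nemirovsky and Yudin [16].

**Theorem 4.2.** *Let $n\ge3$, and let $\bar\tau_n>1$ solve $\tau^{n-1}=\tau^{n-2}+1$. For every deterministic first-order method, there is a function $f$ with Lipschitz continuous Hessian and $\frac34I\preceq\nabla^2f\preceq\frac54I$ on $\mathbb R^n$ such that*

$$\|x_k-x^*\|\ge\exp(-C\bar\tau_n^{\,k})\qquad\text{for all }k.$$

*Proof.* Put $\ell=n-2$. For a small constant $c\in(0,1/4]$, define $\varrho_{-\ell}=\dots=\varrho_0=1$ and

$$R_k=\varrho_{k-\ell}/2,\qquad t_k=c\,2^{-k}R_k,\qquad\varrho_{k+1}=\tfrac45t_k\varrho_k.$$

The sequence $\varrho_k$ is nonincreasing. For a large constant $A$, the numbers $V_k=\ln(1/\varrho_k)+A(k+\ell+2)$ satisfy $V_{k+1}\le V_k+V_{k-\ell}$. Hence $\ln(1/\varrho_k)\le C\bar\tau_n^{\,k}$.

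We construct functions $f_k$ with minimizers $p_k$, and affine functions $l_k$ such that

$$\|\nabla l_k\|\le1,\qquad l_k(p_k)=\varrho_k,\qquad l_k(x_j)=0\quad\text{for }\max\{0,k-\ell+1\}\le j\le k. \tag{4.1}$$

In particular, $\|x_k-p_k\|\ge\varrho_k$. Start with any $p_0$ at distance one from $x_0$, and set $f_0(x)=\|x-p_0\|^2/2$ and $l_0(x)=(p_0-x_0)^T(x-x_0)$.

Given $f_k$, let $x_{k+1}$ be the point chosen from the values and gradients of $f_k$ at $x_0,\dots,x_k$. Choose a unit vector $z_k$ orthogonal to

$$x_j-p_k,\qquad\max\{0,k-\ell+1\}\le j\le k+1.$$

This is possible because there are at most $n-1$ such vectors. Fix once and for all a smooth function $\phi$ supported in the open unit ball, with $\phi(0)=1$. Put $f_{k+1}=f_k+h_k$, where

$$h_k(x)=t_k\,\phi\!\left(\frac{x-p_k}{R_k}\right)l_k(x)\,z_k^T(x-p_k).$$

On the support of $h_k$, we have $|l_k|\le3R_k$. For $0\le i\le3$, the derivatives of $h_k$ of order $i$ are therefore bounded by $C_\phi t_kR_k^{2-i}\le C_\phi c\,2^{-k}$. We choose $c$ so small that $\|\nabla^2f_k-I\|\le1/4$ for all $k$.

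Since $\nabla f_{k+1}(p_k)=t_k\varrho_kz_k$, we have $p_{k+1}-p_k=-t_k\varrho_kG^{-1}z_k$, where $G$ is an average Hessian of $f_{k+1}$. Thus

$$|z_k^T(p_{k+1}-p_k)|\ge\varrho_{k+1},\qquad\|p_{k+1}-p_k\|\le\tfrac43t_k\varrho_k. \tag{4.2}$$

By the first inequality, a multiple of $z_k^T(x-p_k)$ serves as $l_{k+1}$ in (4.1). Summing the second gives $\|p_k-p_j\|\le\varrho_j/2$ for $j\le k$, and hence

$$\|x_j-p_k\|\ge\varrho_j/2\qquad(j\le k). \tag{4.3}$$

We check that $h_k$ and its gradient vanish at $x_0,\dots,x_k$. For $j\le k-\ell$, the point $x_j$ lies outside the support of $h_k$ by (4.3). For $k-\ell<j\le k$, both affine factors of $h_k$ vanish at $x_j$.

The series $f=f_0+\sum_kh_k$ converges uniformly with its first three derivatives, so $f$ has the required regularity and Hessian bounds. Its values and gradients at $x_0,\dots,x_k$ agree with those of $f_k$. The method therefore generates the constructed sequence when applied to $f$. Finally, $x^*=\lim p_k$, and (4.3) gives $\|x_j-x^*\|\ge\varrho_j/2$. □

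Put $y=(n-2)\ln\bar\tau_n$. From $\bar\tau_n^{\,n-2}(\bar\tau_n-1)=1$, we get $ye^y\le n-2$, which implies $y\le\ln n-\ln\ln n+1$. Together with Theorem 3.7 and (3.26), this gives the following conclusion.

**Corollary 4.3.** *Let $n\ge3$, and let $\tau_n^*$ be the supremum of the R-orders per evaluation that deterministic first-order methods can guarantee under Assumption 1. Then*

$$\frac{\ln n-\ln\ln n-2}{n}\le\ln\tau_n\le\ln\tau_n^*\le\frac{\ln n-\ln\ln n+1}{n-2}.$$

*In particular, the order $\tau_n$ guaranteed by the scaled method satisfies $\ln\tau_n/\ln\tau_n^*\to1$ as $n\to\infty$.*

## §5. Conclusions

We have given a scaled Broyden method that retains positive definiteness and the classical global and superlinear convergence properties of BFGS. Under Assumption 1 and the line search of Section 2.1, its parameters eventually lie in the preconvex class. Its guaranteed R-order is then asymptotically the best possible among deterministic first-order methods as the dimension grows, whereas BFGS can have R-order one.

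These results concern the full-matrix method and are asymptotic in the iteration count. We have not bounded the number of iterations before the high-order behavior begins, and we report no numerical experiments. The exact optimal order in a fixed dimension $n\ge3$ remains undetermined between $\tau_n$ and $\bar\tau_n$.
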